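\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{{\rm E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}
\title{On the worst-case attainment of the\\ Wasserstein--Cramer--Rao lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Wasserstein--Cramer--Rao inequality limits how little an estimator can respond, on average, to infinitesimal noise in the data.
In location-scale families, the response of the sample mean and standard deviation never exceeds this limit, whatever the sample and the noise.
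We ask which models have such an estimator.
For a closed model of positive densities on a convex domain of $\R^d$, parametric or not, we show that one exists if and only if the model is displacement convex.
It is then given by the Wasserstein estimator, suitably extended, whereas the Wasserstein projection estimator can be discontinuous.
Geometrically, every such model is a 1-Lipschitz retract of the Wasserstein space, which generalizes Gelbrich's inequality.
We also show that small Sobolev ellipsoids of densities are displacement convex and that the Wasserstein estimator has the minimax rate on them.
\end{abstract}

\section{Introduction}
Whether the Cramer--Rao lower bound can be attained is a geometric property of the model: with one parameter, it singles out the exponential families.
Li and Zhao \cite{LZ} proved an analogous lower bound on the Wasserstein variance, the mean squared gradient of an estimator with respect to the data.
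Nishimori and Matsuda \cite{NM} showed that its attainment in one-parameter models singles out the e-geodesics of the Otto metric \cite{Ay}.
They also showed that the Wasserstein estimator, which solves the Wasserstein score equation, attains it asymptotically in location-scale families.
Exact attainment with several parameters was later characterized in \cite{GJS}.
Asymptotic attainment was proved, under regularity conditions, for the Wasserstein projection estimator \cite{GJS} and for the root of the score equation \cite{JYGS}.
These results concern infinitesimal noise and samples drawn from the model.

The proof of Theorem 2 of \cite{NM} contains a stronger fact.
The gradients of the sample mean and standard deviation are orthogonal and have squared length $1/n$ before any expectation is taken.
Thus, if the observations are moved by a root mean square distance $\varepsilon$, the fitted distribution moves by at most $\varepsilon$ in the Wasserstein distance.
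This holds for large and adversarial noise, and also when the model is wrong.
Which models have an estimator with this property?

The question is related to nonexpansive (1-Lipschitz) retractions of the Wasserstein space.
Gelbrich's inequality \cite{Gelbrich} says that matching the mean and covariance is such a retraction onto an elliptical family.
The Kirszbraun theorem of \cite{LS} provides one onto any model isometric to a closed convex subset of a Hilbert space.
On the real line, the nearest point projection onto a closed displacement convex model is nonexpansive; see \cite{MW} for its statistical use.
For $d\ge2$, the Wasserstein space is positively curved and this projection need not even be unique \cite{AMe}.
It is nonexpansive for totally convex sets \cite{DFN} and, by a recent result, for sets that are convex along generalized geodesics with arbitrary base \cite{Contr}.
These hypotheses are stronger than displacement convexity, and they fail even for the simple Gaussian model of Proposition~\ref{prop:proj} below.

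Here we give a necessary and sufficient condition for closed models whose densities share a convex support.
In Section~\ref{sec:bound}, we formulate the worst-case version of the bound.
In Section~\ref{sec:closed}, we show that it can be attained exactly when the model is displacement convex, and that asymptotic attainment by any estimator implies attainment at every sample size by a canonical one.
In Section~\ref{sec:param}, we identify this estimator with the Wasserstein estimator of \cite{LZ} in parametric models.
In Section~\ref{sec:sobolev}, we construct infinite-dimensional displacement convex models of smooth densities and prove that it has the minimax rate on them.

\section{Worst-case Wasserstein--Cramer--Rao inequality}\label{sec:bound}
Let $\cP_2(\R^d)$ be the space of distributions with finite second moment, with the $L^2$-Wasserstein distance $W_2$.
Fix a nonempty open convex set $\cX\subset\R^d$, possibly $\R^d$ itself.
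Let $\cP$ consist of the members of $\cP_2(\R^d)$ concentrated on $\cX$, and let $\cP_+\subset\cP$ consist of those having a density that is positive almost everywhere on $\cX$.
A \emph{model} is a set $\cM\subset\cP_+$ with at least two elements.
It is \emph{closed} if it equals its closure $\overline{\cM}$ in $\cP_2(\R^d)$.

We use the following standard facts \cite{V03,V09}.
Bounded sequences in $\cP_2(\R^d)$ have weakly convergent subsequences, and $W_2$ is lower semicontinuous under weak convergence.
If $p$ has a density, the optimal coupling of $p$ and any $R\in\cP_2(\R^d)$ is unique and is given by the unique gradient of a convex function that pushes $p$ to $R$.
If a bounded sequence $R_k$ converges weakly to $R$, these optimal maps converge in $p$-probability \cite[Corollary 5.23]{V09}.
Being bounded in $L^2(p)$, they satisfy
\begin{align}\label{stab}
T_k\to T\quad\text{weakly in }L^2(p).
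\end{align}

For $p,q\in\cP_+$, let $\psi$ be a convex function whose gradient pushes $p$ to $q$.
Since $p$ is positive, $\psi$ is finite on $\cX$ and unique there up to a constant.
Put $\psi^*(y)=\sup_{x\in\cX}(x^\top y-\psi(x))$.
Under the optimal coupling, $\psi(x)+\psi^*(y)=x^\top y$.
Hence $\psi\in L^1(p)$, $\psi^*\in L^1(q)$, and $\nabla\psi^*$ pushes $q$ to $p$.
Define
\begin{align}\label{Phi}
\Phi_{p,q}(x)=\psi(x)-\frac{\|x\|^2}{2}+\E_q\left[\psi^*(y)-\frac{\|y\|^2}{2}\right]+\frac12W_2(p,q)^2,\qquad x\in\cX .
\end{align}
Then $\E_p[\Phi_{p,q}]=0$.
Since $\psi$ is bounded below by an affine function, $\E_P[\Phi_{p,q}]\in(-\infty,\infty]$ is defined for every $P\in\cP$.
The displacement interpolation $[p,q]_\tau$, $0\le\tau\le1$, is the law of $x+\tau\nabla\Phi_{p,q}(x)$ for $x\sim p$.
Thus $\Phi_{p,q}$ is the Wasserstein score function of this curve at $\tau=0$.
A model is \emph{displacement convex} if it contains $[p,q]_\tau$ whenever it contains $p$ and $q$.

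We call $\cM=\{p_\theta:\theta\in\Theta\}$ a \emph{regular parametric model} if $\Theta\subset\R^m$ is open, $\theta\mapsto p_\theta$ is a homeomorphism onto $\cM$, and
\begin{align}\label{DWS}
\E_\theta\Big[\Big\|\nabla\Phi_{p_\theta,p_{\theta+h}}(x)-\sum_{i=1}^m h_i\nabla\Phi_i(x;\theta)\Big\|^2\Big]=o(\|h\|^2)
\end{align}
for some locally Lipschitz functions $\Phi_i(\cdot;\theta)$ with mean zero, such that the matrix $G_W(\theta)_{ij}=\E_\theta[\nabla\Phi_i^\top\nabla\Phi_j]$ is positive definite.
Condition \eqref{DWS} is a form of the differentiability in the Wasserstein sense of \cite{GJS}.
The $\Phi_i$ are the Wasserstein score functions, $G_W$ is the Wasserstein information matrix of one observation, and
\begin{align}\label{quad}
W_2(p_\theta,p_{\theta+h})^2=h^\top G_W(\theta)h+o(\|h\|^2).
\end{align}
For an estimator $\hat\theta$ based on a sample $x=(x_1,\dots,x_n)$, let $V(x)_{ij}=\sum_{t=1}^n(\nabla_{x_t}\hat\theta_i)^\top(\nabla_{x_t}\hat\theta_j)$.
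The Wasserstein--Cramer--Rao inequality \cite{LZ,GJS} states that $\E_\theta[V(x)]\succeq n^{-1}G_W(\theta)^{-1}$ if $\hat\theta$ is unbiased and sufficiently regular.

We now replace the expectation by a supremum.
For any model, an \emph{estimator} is a sequence of Borel maps $\hat p_n:\cX^n\to\cM$.
It is \emph{consistent} if $W_2(\hat p_n(x),p)\to0$ in probability when $x_1,\dots,x_n$ are drawn independently from any $p\in\cM$.
Let
\begin{align*}
L_n=\sup_{x\ne y}\frac{W_2(\hat p_n(x),\hat p_n(y))}{\|x-y\|_n},\qquad \|x-y\|_n^2=\frac1n\sum_{t=1}^n\|x_t-y_t\|^2 .
\end{align*}
Suppose that the model is regular parametric and $\hat p_n=p_{\hat\theta}$ with $\hat\theta$ of class $C^1$.
By \eqref{quad}, the squared pointwise Lipschitz constant of $\hat p_n$ at $x$ is the largest eigenvalue of $nG_W(\hat\theta(x))V(x)$.
Since $\cX^n$ is convex, $L_n\le1$ is therefore equivalent to
\begin{align*}
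V(x)\preceq\frac1nG_W(\hat\theta(x))^{-1}\quad\text{for every sample }x.
\end{align*}
For example, in a location family on $\R$, the sample mean has $L_n=1$ and the sample median has $L_n=\sqrt n$ for odd $n$.

\begin{lemma}[Worst-case Wasserstein--Cramer--Rao inequality]\label{lem:bound}
Every consistent estimator satisfies $\liminf_nL_n\ge1$.
If equality holds, then $[p,q]_\tau\in\overline{\cM}$ for all $p,q\in\cM$ and $0\le\tau\le1$.
\end{lemma}
\begin{proof}
Take $p\ne q$ in $\cM$, put $D=W_2(p,q)$, and draw the pairs $(x_t,y_t)$ independently from the optimal coupling.
Then $\hat p_n(x)\to p$, $\hat p_n(y)\to q$ and $\|x-y\|_n\to D$ in probability.
For each $n$, we can thus fix $x,y\in\cX^n$ so that these three limits hold.
This gives $\liminf_nL_n\ge1$.

Suppose that $L_n\to1$ along a subsequence, and let $R_n=\hat p_n((1-\tau)x+\tau y)\in\cM$.
Along this subsequence,
\begin{align*}
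\limsup W_2(p,R_n)\le\tau D,\qquad\limsup W_2(R_n,q)\le(1-\tau)D .
\end{align*}
A further subsequence converges weakly to some $R$, which satisfies the same two bounds.
Gluing optimal couplings gives $X\sim p$, $Z\sim R$ and $Y\sim q$ with
\begin{align*}
D\le\|X-Y\|_{L^2}\le\|X-Z\|_{L^2}+\|Z-Y\|_{L^2}\le D .
\end{align*}
Hence $(X,Y)$ is optimal and $Z=(1-\tau)X+\tau Y$.
Thus $R=[p,q]_\tau$ and $W_2(p,R_n)\to\tau D=W_2(p,R)$.
By \eqref{stab}, the optimal maps from $p$ satisfy $T_n-{\rm id}\to T-{\rm id}$ weakly in $L^2(p)$, and we have just seen that the norms converge.
Therefore $W_2(R_n,R)\le\|T_n-T\|_{L^2(p)}\to0$.
\end{proof}

We call a consistent estimator \emph{worst-case efficient} if $L_n\le1$ for every $n$.

\section{Worst-case efficiency in closed models}\label{sec:closed}
In this section, the model may be infinite-dimensional and may have a boundary, so we write the score equation as a variational inequality.
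We say that $p\in\cM$ is a \emph{Wasserstein estimate} of $P\in\cP$ if
\begin{align}\label{VI}
\E_P[\Phi_{p,q}]\le0\quad\text{for every }q\in\cM .
\end{align}
We write $P_x$ for the empirical distribution of a sample $x$.

\begin{theorem}\label{th:main}
For a closed model $\cM$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\cM$ is displacement convex.
\item[(b)] Every $P\in\cP$ has a Wasserstein estimate.
\item[(c)] There is a map $\Pi:\cP_2(\R^d)\to\cM$ that fixes every member of $\cM$ and satisfies
\begin{align}\label{nonexp}
W_2(\Pi(P),\Pi(Q))\le W_2(P,Q)\quad\text{for all }P,Q .
\end{align}
\item[(d)] A worst-case efficient estimator exists.
\item[(e)] A consistent estimator with $\liminf_nL_n=1$ exists.
\end{enumerate}
In this case, the Wasserstein estimate of $P\in\cP$ is unique, it can be taken as $\Pi(P)$, and the estimator $\hat p_n(x)=\Pi(P_x)$ is worst-case efficient.
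\end{theorem}

The main step is from (a) to (b).
Its proof uses two convex structures on distributions: \eqref{VI} is linear under mixtures of $P$, while the model is convex under displacement.
Our guide is the theory of smooth Banach spaces, where nonexpansive retractions are described by a variational inequality for the duality map \cite{Bruck} and are related to sets that contain their minimal points \cite{BM}.
Here $\Phi_{p,q}$ takes the place of the duality map.
We need four lemmas, the first of which is a restatement of Kantorovich duality.

\begin{lemma}\label{lem:dual}
For $p,q\in\cP_+$ and $P,Q\in\cP$,
\begin{align}\label{dual}
W_2(p,q)^2\le W_2(P,Q)^2+2\E_P[\Phi_{p,q}]+2\E_Q[\Phi_{q,p}] .
\end{align}
If $Q=q$ and equality holds, then $P=p$.
\end{lemma}
\begin{proof}
From \eqref{Phi}, for all $x,y\in\cX$,
\begin{align*}
\|x-y\|^2+2\Phi_{p,q}(x)+2\Phi_{q,p}(y)-W_2(p,q)^2=2\big(\psi(x)+\psi^*(y)-x^\top y\big)\ge0 .
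\end{align*}
Integrating against an optimal coupling of $P$ and $Q$ gives \eqref{dual}.
In case of equality, $x$ is almost surely a subgradient of $\psi^*$ at $y$.
If $Q=q$, this means $x=\nabla\psi^*(y)$, whose law is $p$.
\end{proof}

The next two lemmas are proved in the Appendix.
Lemma~\ref{lem:compact} is a special case of a result of Naldi and Savar\'e \cite{NS}.

\begin{lemma}\label{lem:compact}
If $\cM$ is closed and displacement convex, then every bounded sequence in $\cM$ has a subsequence that converges weakly to a member of $\cM$.
\end{lemma}

\begin{lemma}\label{lem:lsc}
Let $p_k,p,q\in\cP_+$ and $P\in\cP$.
If $p_k\to p$ weakly, then $\E_P[\Phi_{p,q}]\le\liminf_k\E_P[\Phi_{p_k,q}]$.
\end{lemma}

The last lemma shows that the model contains the Wasserstein barycenters of its members.
The optimality condition \eqref{bary} goes back to \cite{AC}, and the use of positive densities to obtain it from stationarity appears in \cite{ZP}.

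\begin{lemma}\label{lem:bary}
Let $\cM$ be closed and displacement convex, let $q_1,\dots,q_l\in\cM$, and let $\Delta$ be the simplex of probability vectors in $\R^l$.
There is a weakly continuous map $\Delta\ni\lambda\mapsto b_\lambda\in\cM$ such that
\begin{align}\label{bary}
\sum_{i=1}^l\lambda_i\Phi_{b_\lambda,q_i}(x)=0\quad\text{for every }x\in\cX .
\end{align}
\end{lemma}
\begin{proof}
Let $F_\lambda(p)=\sum_i\lambda_iW_2(p,q_i)^2$.
By Lemma~\ref{lem:compact}, $F_\lambda$ has a minimizer $b$ over $\cM$.
Put $v_i=\nabla\Phi_{b,q_i}$ and $v=\sum_i\lambda_iv_i$, regarded as elements of $L^2(b)$.
For $x\sim b$, the pair $(x+\tau v_j(x),x+v_i(x))$ is a coupling of $[b,q_j]_\tau\in\cM$ and $q_i$.
Hence
\begin{align*}
F_\lambda(b)\le F_\lambda([b,q_j]_\tau)\le\sum_i\lambda_i\|v_i-\tau v_j\|^2=F_\lambda(b)-2\tau\langle v,v_j\rangle+\tau^2\|v_j\|^2 .
\end{align*}
Letting $\tau\to0$ gives $\langle v,v_j\rangle\le0$ for every $j$.
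Averaging with the weights $\lambda_j$ gives $v=0$.
Since $b$ is positive, the locally Lipschitz function $\sum_i\lambda_i\Phi_{b,q_i}$ has zero gradient almost everywhere on $\cX$.
It is therefore constant, and it has mean zero under $b$.
This proves \eqref{bary} for $b$.

The minimizer is unique.
Indeed, for $p\in\cM$ with $p\ne b$, Lemma~\ref{lem:dual} gives $W_2(b,q_i)^2<W_2(p,q_i)^2+2\E_p[\Phi_{b,q_i}]$.
Averaging and using \eqref{bary} gives $F_\lambda(b)<F_\lambda(p)$.
Denote the minimizer by $b_\lambda$.
The family $(b_\lambda)$ is bounded, because $\min_iW_2(b_\lambda,q_i)^2\le F_\lambda(q_1)\le\max_iW_2(q_1,q_i)^2$.
If $\lambda^k\to\lambda$, every weak limit point of $b_{\lambda^k}$ lies in $\cM$ by Lemma~\ref{lem:compact} and minimizes $F_\lambda$ by lower semicontinuity.
Thus $b_{\lambda^k}\to b_\lambda$ weakly.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
(a)$\Rightarrow$(b).
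Fix $P\in\cP$, and for $q\in\cM$ let
\begin{align*}
C_q=\{p\in\cM:\E_P[\Phi_{p,q}]\le0\}.
\end{align*}
We must show that these sets have a common point.
By \eqref{dual} with $Q=q$, every $p\in C_q$ satisfies $W_2(p,q)\le W_2(P,q)$.
Thus $C_q$ is weakly compact by Lemmas~\ref{lem:compact} and~\ref{lem:lsc}, and it suffices to consider finitely many $q_1,\dots,q_l$.

Let $A_i=\{\lambda\in\Delta:b_\lambda\in C_{q_i}\}$.
This set is closed by Lemmas~\ref{lem:lsc} and~\ref{lem:bary}.
Since \eqref{bary} holds at every point of $\cX$, we can integrate it against $P$ even when $P$ is discrete:
\begin{align*}
\sum_{i:\lambda_i>0}\lambda_i\E_P[\Phi_{b_\lambda,q_i}]=0 .
\end{align*}
Hence every $\lambda\in\Delta$ belongs to some $A_i$ with $\lambda_i>0$.
The Knaster--Kuratowski--Mazurkiewicz lemma \cite{KKM} states that closed subsets $A_1,\dots,A_l$ of $\Delta$ with this property have a common point $\lambda$.
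For this $\lambda$, we have $b_\lambda\in C_{q_1}\cap\dots\cap C_{q_l}$.

(b)$\Rightarrow$(c).
Let $p$ and $q$ be Wasserstein estimates of $P$ and $Q$.
Both expectations in \eqref{dual} are nonpositive, so $W_2(p,q)\le W_2(P,Q)$.
In particular, the estimate is unique, and we denote it by $\Pi(P)$.
For $p\in\cM$ we have $\Pi(p)=p$, since $\E_p[\Phi_{p,q}]=0$.
As $\cM$ is complete, $\Pi$ extends by continuity to the distributions on $\overline{\cX}$.
It then extends to $\cP_2(\R^d)$ by first pushing forward under the Euclidean projection onto $\overline{\cX}$.
Both steps preserve \eqref{nonexp}.

(c)$\Rightarrow$(d).
The estimator $\Pi(P_x)$ has $L_n\le1$, because $W_2(P_x,P_y)\le\|x-y\|_n$.
It is consistent, because $W_2(\Pi(P_x),p)\le W_2(P_x,p)\to0$ almost surely under $p\in\cM$.

Finally, (d)$\Rightarrow$(e) and (e)$\Rightarrow$(a) follow from Lemma~\ref{lem:bound}.
\end{proof}

From now on, $\Pi$ denotes the map constructed in this proof, and we call $\Pi(P_x)$ the \emph{Wasserstein estimator}.
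A model may have other nonexpansive retractions.
The next result singles out $\Pi$ by a property shared by all estimators defined as the unique root of an unbiased estimating equation: mixing the data with the fitted distribution does not change the fit.
In Banach spaces, retractions with this property are called sunny, and their uniqueness is due to Bruck \cite{Bruck}.

\begin{theorem}\label{th:unique}
Let $\cM$ be closed and displacement convex.
The restriction of $\Pi$ to $\cP$ is the only nonexpansive map $\rho:\cP\to\cM$ that fixes every member of $\cM$ and satisfies
\begin{align}\label{sunny}
\rho\big((1-\epsilon)\rho(P)+\epsilon P\big)=\rho(P)\quad\text{for all }P\in\cP,\ 0<\epsilon<1 .
\end{align}
\end{theorem}
\begin{proof}
The map $\Pi$ satisfies \eqref{sunny}, since \eqref{VI} is linear in $P$ and $\E_p[\Phi_{p,q}]=0$.
Conversely, let $P\in\cP_+$, $p=\rho(P)$ and $P_\epsilon=(1-\epsilon)p+\epsilon P\in\cP_+$.
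For $q\in\cM$, the assumptions on $\rho$ and Lemma~\ref{lem:dual} give
\begin{align*}
W_2(p,q)^2\le W_2(P_\epsilon,q)^2\le W_2(p,q)^2+2\E_p[\Phi_{P_\epsilon,q}] .
\end{align*}
Thus $\E_p[\Phi_{P_\epsilon,q}]\ge0$.
Since $\Phi_{P_\epsilon,q}$ has mean zero under $P_\epsilon$, it follows that $\E_P[\Phi_{P_\epsilon,q}]\le0$.
Letting $\epsilon\to0$ in Lemma~\ref{lem:lsc} yields \eqref{VI}.
Hence $\rho=\Pi$ on $\cP_+$, which is dense in $\cP$.
\end{proof}

Some assumption on the members of the model is needed in Theorem~\ref{th:main}.
The set of distributions $\mu_a=(\delta_a+\delta_{-a})/2$, $a\in\R^2$, is closed and contains a Wasserstein geodesic between any two of its members.
If $P$ is uniform on the centered circle of radius $2/\pi$, then $W_2(P,\mu_e)^2=1-4/\pi^2$ for every unit vector $e$.
However, $W_2(\mu_a,\mu_e)^2=1+\|a\|^2$ when $e$ is orthogonal to $a$.
So no $\mu_a$ can be the image of $P$ under a nonexpansive retraction.

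\section{Worst-case efficiency in parametric models}\label{sec:param}
In this section, we consider regular parametric models.
They need not be closed: in a location-scale family, the scale can tend to zero.
Li and Zhao \cite{LZ} defined the Wasserstein estimator $\hat\theta_W(x)$ as a root of
\begin{align}\label{score}
\sum_{t=1}^n\Phi_i(x_t;\theta)=0,\qquad i=1,\dots,m .
\end{align}
By Lemma~\ref{lem:bound}, the hypothesis of the next theorem holds as soon as some consistent estimator has $\liminf_nL_n=1$.

\begin{theorem}\label{th:param}
Let $\cM$ be a regular parametric model such that $[p,q]_\tau\in\overline{\cM}$ for all $p,q\in\cM$ and $0\le\tau\le1$.
Then $\theta$ solves \eqref{score} if and only if $p_\theta$ is a Wasserstein estimate of $P_x$ in the sense of \eqref{VI}.
Consequently, \eqref{score} has at most one root, and whenever the roots exist,
\begin{align*}
W_2\big(p_{\hat\theta_W(x)},p_{\hat\theta_W(y)}\big)\le\|x-y\|_n,\qquad
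W_2\big(p_{\hat\theta_W(x)},q\big)\le W_2(P_x,q)\quad\text{for every }q\in\cM .
\end{align*}
\end{theorem}
\begin{proof}
Fix $p=p_\theta$ and $q\in\cM$.
Since $\cM$ is locally compact, it is open in $\overline{\cM}$.
Thus $[p,q]_\tau=p_{\theta+h(\tau)}$ for small $\tau$, with $h(\tau)\to0$.
By \eqref{quad}, $\|h(\tau)\|=O(\tau)$.
Also $\Phi_{p,[p,q]_\tau}=\tau\Phi_{p,q}$, because $(1-\tau)\|x\|^2/2+\tau\psi(x)$ is convex.
Dividing \eqref{DWS} by $\tau^2$, we see that $\nabla\Phi_{p,q}$ is a limit in $L^2(p)$ of linear combinations of the $\nabla\Phi_i(\cdot;\theta)$, and so it is one of them.
Since $p$ is positive and all the functions have mean zero,
\begin{align*}
\Phi_{p,q}=\sum_{i=1}^mv_i(q)\Phi_i(\cdot;\theta)\quad\text{on }\cX
\end{align*}
for some $v(q)\in\R^m$.
Hence \eqref{score} implies \eqref{VI}.
Conversely, \eqref{DWS} gives $v(p_{\theta+h})=h+o(\|h\|)$.
Since $h$ can have any direction, \eqref{VI} implies \eqref{score}.
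The remaining claims follow from \eqref{dual}.
\end{proof}

For an elliptical family, every $\Phi_{p,q}$ is a quadratic polynomial and the Wasserstein estimator matches the mean and covariance \cite{AMa}.
In this case, \eqref{nonexp} is Gelbrich's inequality.
For location-scale families on $\R$, it is the property noted in the Introduction.

With one parameter, worst-case efficiency corresponds to displacement interpolations, the Levi-Civita geodesics of the Otto metric.
Efficiency on average corresponds to e-geodesics \cite[Corollary 1]{NM}.
Location families and scale families are of both kinds, but neither kind includes the other.
The model ${\rm N}(0,{\rm diag}(e^{2\theta},e^{4\theta}))$ is an e-geodesic, since the gradient of its score does not depend on $\theta$.
Its standard deviations lie on a parabola, while displacement interpolations follow the chords.
By Lemma~\ref{lem:bound}, every consistent estimator has $\liminf_nL_n>1$.
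On the other hand, the laws of $z+\theta z^3$, with $z\sim{\rm N}(0,1)$ and $0\le\theta\le1$, form a displacement interpolation, so Theorem~\ref{th:main} applies.
For $\theta>0$, the derivative of the score is asymptotic to $x^3$ at zero and to $x/\theta$ at infinity.
These derivatives are not proportional for different $\theta$, so the model is not an e-geodesic.

The projection estimator, which minimizes $W_2(P_x,p)$ over $p\in\cM$, attains the usual bound asymptotically under the conditions of \cite{GJS}.
In the worst case, it can behave very differently from the Wasserstein estimator.
The following is a Gaussian variant of a non-uniqueness example in \cite{AMe}.

\begin{proposition}\label{prop:proj}
In the model $\{{\rm N}(0,{\rm diag}(\sigma_1^2,\sigma_2^2)):\sigma_1,\sigma_2\ge1\}$, the Wasserstein estimator is $\hat\sigma_j^2=\max(1,n^{-1}\sum_tx_{tj}^2)$ and is worst-case efficient.
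The projection estimator has $L_n=\infty$ for every even $n$.
\end{proposition}
\begin{proof}
The model is closed and displacement convex, and
\begin{align*}
\Phi_{p_\sigma,p_{\sigma'}}(x_t)=\sum_{j=1}^2\frac{\sigma_j'-\sigma_j}{2\sigma_j}(x_{tj}^2-\sigma_j^2).
\end{align*}
This gives the first claim.
If half of the sample equals $a\in\R^2$ and the other half equals $-a$, then
\begin{align*}
W_2(P_x,p_\sigma)^2=\|a\|^2+\sigma_1^2+\sigma_2^2-2\sqrt{2/\pi}\,\sqrt{a_1^2\sigma_1^2+a_2^2\sigma_2^2}.
\end{align*}
By fixing $\sigma_1^2+\sigma_2^2$, we see that every minimizer has $\sigma_2=1$ if $a_1>a_2>0$, and $\sigma_1=1$ if $a_2>a_1>0$.
As $a\to\sqrt{5\pi/2}\,(1,1)$, the optimal value of $\sigma_1^2+\sigma_2^2$ tends to $5$.
Thus the estimate tends to $(2,1)$ from one side of the diagonal and to $(1,2)$ from the other.
\end{proof}

\section{Worst-case efficiency in Sobolev ellipsoids}\label{sec:sobolev}
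In this section, we apply Theorem~\ref{th:main} to density estimation on $\cX=(0,1)^d$.
We identify a function on $\cX$ with its extension to the torus $\T=(\R/2\mathbb{Z})^d$ that is even in each coordinate, and we give $\T$ total mass one.
Let $e_k(x)\propto\prod_j\cos(\pi k_jx_j)$, $k\in\{0,1,2,\dots\}^d$, be the orthonormal cosine basis.
For $f=\sum_kf_ke_k$, put
\begin{align*}
|f|_r^2=\sum_{k\ne0}\|\pi k\|^{2r}f_k^2 .
\end{align*}
For an integer $r\ge1$, this equals $\sum_{i_1,\dots,i_r}\int_\T(\partial_{i_1}\cdots\partial_{i_r}f)^2$.
Fix an integer $s>d/2$ and a density $p_*$ whose extension is smooth and positive on $\T$, such as the uniform density.
Consider the Sobolev ellipsoid
\begin{align*}
\cS=\Big\{p:\int_\cX p=1,\ |p-p_*|_s\le\delta\Big\}.
\end{align*}
Below, $c$ and $C$ are positive constants depending only on $d$, $s$ and $p_*$.
The embedding $H^s(\T)\subset C(\T)$ is compact.
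Thus, for small $\delta>0$, the members of $\cS$ satisfy $c\le p\le C$, and $\cS$ is a closed model.

Displacement convexity is delicate for functionals involving derivatives of the density; see \cite{CS} for a one-dimensional example.
We show that it holds locally for Sobolev norms.
As in the work of Ebin and Marsden \cite{EM}, the point is that no derivatives are lost in Lagrangian coordinates.

\begin{theorem}\label{th:convex}
There is $\delta_0>0$, depending only on $d$, $s$ and $p_*$, such that $\cS$ is displacement convex for $0<\delta\le\delta_0$.
Moreover, $|\Phi_{p,q}|_{s+2}\le C\delta$ for all $p,q\in\cS$.
\end{theorem}
\begin{proof}
Let $U^r$ be the space of even functions with mean zero in $H^r(\T)$, with the norm $|\cdot|_r$.
By elliptic regularity, $\cL u=\nabla\cdot(p_*\nabla u)$ is an isomorphism from $U^{r+2}$ onto $U^r$ for every integer $r\ge0$.
Since $s>d/2$, multiplication $H^s\times H^r\to H^r$ is bounded for $0\le r\le s$.

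For $u$ in a small ball of $U^{s+2}$, the Hessian $\nabla^2u$ has operator norm at most $1/2$.
So $X_u={\rm id}+\nabla u$ is a $C^1$ diffeomorphism of $\T$, with Jacobian $J(u)=\det(I+\nabla^2u)$.
Its $j$th component increases with $x_j$ and equals $x_j$ when $x_j$ is an integer.
Hence $X_u$ maps $\cX$ onto itself.
The maps sending $u$ to $J(u)^{\pm1}$ and to $(I+\nabla^2u)^{\pm1}$ are smooth with values in the Banach algebra $H^s$.
So is $u\mapsto p_*\circ X_u$, because composition on the left with a smooth function is smooth on $H^{s+1}$ diffeomorphisms \cite{IKT}.
The chain rule reads
\begin{align}\label{chain}
(\partial_if)\circ X_u=\partial_i^u(f\circ X_u),\qquad\partial_i^u=\sum_j\big((I+\nabla^2u)^{-1}\big)_{ij}\partial_j .
\end{align}
By \eqref{chain} and induction on $r=0,\dots,s$, the map $f\mapsto f\circ X_u$ is an isomorphism of $H^r(\T)$, with bounds that are uniform in $u$.

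We first find the optimal map between $p,q\in\cS$.
Let
\begin{align*}
R(u)&=\cL u+p-J(u)\,q\circ X_u\\
&=(p-p_*)-J(u)\,(q-p_*)\circ X_u-\big(J(u)\,p_*\circ X_u-p_*-\cL u\big).
\end{align*}
The first line shows that $R(u)$ is even and has mean zero.
The derivative of $u\mapsto J(u)\,p_*\circ X_u$ at zero is $\cL$, so the second line gives
\begin{align*}
|\cL^{-1}R(u)|_{s+2}\le C_1(\delta+|u|_{s+2}^2)
\end{align*}
for a constant $C_1$.
For small $\delta$, the map $\cL^{-1}R$ therefore sends $B=\{u\in U^{s+2}:|u|_{s+2}\le2C_1\delta\}$ into itself.
The set $B$ is convex and compact in $C^2(\T)$.
If $u_k\to u$ in $B$ for this topology, then $R(u_k)\to R(u)$ uniformly.
Hence $\cL^{-1}R(u_k)\to\cL^{-1}R(u)$ in $H^2$, and also in $C^2$ by compactness.
By Schauder's theorem, $\cL^{-1}R$ has a fixed point $u\in B$, that is, $J(u)\,q\circ X_u=p$.
Thus $X_u$ pushes $p$ to $q$.
It is the gradient of a convex function, so $\Phi_{p,q}$ equals $u$ up to a constant.
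This proves the second claim.

For $(a,w)$ near the origin of $U^s\times U^{s+2}$, define
\begin{align*}
g(a,w)=\frac{p_*+a}{J(w)}-p_*\circ X_w,\qquad
\cE(a,w)=\sum_{i_1,\dots,i_s}\int_\T\big(\partial^w_{i_1}\cdots\partial^w_{i_s}g(a,w)\big)^2J(w).
\end{align*}
We have $([p,q]_\tau-p_*)\circ X_{\tau u}=g(p-p_*,\tau u)$.
Hence $[p,q]_\tau\in H^s(\T)$, and \eqref{chain} with a change of variables gives
\begin{align*}
\big|[p,q]_\tau-p_*\big|_s^2=\cE(p-p_*,\tau u).
\end{align*}
The map $g$ is smooth with values in $H^s$, vanishes at the origin, and has derivative $(a,w)\mapsto a-\cL w$ there.
For $1\le r\le s$, the operator $\partial_i^w:H^r\to H^{r-1}$ is bounded and depends smoothly on $w$.
Therefore $\cE$ is smooth near the origin, and its second derivative at the origin is the quadratic form $2|a-\cL w|_s^2$.
Since $(p-p_*,\tau u)$ lies within distance $C\delta$ of the origin,
\begin{align*}
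\frac{{\rm d}^2}{{\rm d}\tau^2}\cE(p-p_*,\tau u)\ge2|\cL u|_s^2-C\delta|u|_{s+2}^2\ge(c-C\delta)|u|_{s+2}^2\ge0
\end{align*}
for $0\le\tau\le1$ and small $\delta$.
Thus $|[p,q]_\tau-p_*|_s^2$ is convex in $\tau$.
It is at most $\delta^2$ at both ends, so $[p,q]_\tau\in\cS$.
\end{proof}

By Theorems~\ref{th:main} and~\ref{th:convex}, the Wasserstein estimator on $\cS$ exists and is worst-case efficient.
This robustness costs nothing in the rate of convergence.
Let
\begin{align*}
r_n=\begin{cases}n^{-1/2}&(d=1),\\ (\log n/n)^{1/2}&(d=2),\\ n^{-(s+1)/(2s+d)}&(d\ge3).\end{cases}
\end{align*}
These rates are known from \cite{NWB,Divol}, where wavelet and kernel estimators are used.
Minimax estimation under perturbations of all observations is studied for other losses in \cite{CD}.

\begin{theorem}\label{th:rate}
Let $0<\delta\le\delta_0$ and $n\ge2$, and let $x_1,\dots,x_n$ be drawn independently from any $Q\in\cP$.
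For every $\varepsilon\ge0$, the Wasserstein estimator on $\cS$ satisfies
\begin{align}\label{rate}
\E\Big[\sup_{\|z\|_n\le\varepsilon}W_2\big(\Pi(P_{x+z}),\Pi(Q)\big)^2\Big]^{1/2}\le\varepsilon+Cr_n ,
\end{align}
where $\Pi(Q)=Q$ if $Q\in\cS$.
Conversely, there is $c_\delta>0$, independent of $n$, such that every Borel map $\tilde p:\cX^n\to\cP_2(\R^d)$ satisfies $\sup_{q\in\cS}\E_q[W_2(\tilde p(x),q)^2]\ge c_\delta r_n^2$.
\end{theorem}
\begin{proof}
Put $K=n^{1/(2s+d)}$, so that $n^{-1}\sum_{0<\|k\|\le K}\|k\|^{-2}$ is of order $r_n^2$.

By \eqref{nonexp}, it suffices to prove \eqref{rate} for $\varepsilon=0$.
Let $p=\Pi(P_x)$, $q=\Pi(Q)$, $f=\Phi_{p,q}$ and $D=W_2(p,q)$.
Apply \eqref{dual} with $P=Q$, and then use \eqref{VI} for both $p$ and $q$:
\begin{align*}
D^2\le2\E_Q[f]\le2\big(\E_Q[f]-\E_{P_x}[f]\big)=2\sum_{k\ne0}f_k\xi_k,\qquad\xi_k=\E_Q[e_k]-\E_{P_x}[e_k].
\end{align*}
Here the cosine series of $f$ converges uniformly, and $\E[\xi_k^2]\le2^d/n$.
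Since $p\ge c$, we have $|f|_1\le CD$.
By Theorem~\ref{th:convex}, $|f|_{s+2}\le C$.
The Cauchy--Schwarz inequality gives $D^2\le C(DS_1+S_2)$, where
\begin{align*}
S_1^2=\sum_{0<\|k\|\le K}\|k\|^{-2}\xi_k^2,\qquad S_2^2=\sum_{\|k\|>K}\|k\|^{-2s-4}\xi_k^2 .
\end{align*}
Thus $D^2\le C(S_1^2+S_2)$.
Now $\E[S_1^2]\le Cr_n^2$ and $\E[S_2]\le Cn^{-1/2}K^{d/2-s-2}=CK^{d-2}/n\le Cr_n^2$, which proves \eqref{rate}.

The lower bound is the usual argument of Assouad.
By \eqref{nonexp}, we may replace $\tilde p$ by $\Pi(\tilde p)$, and so assume that $\tilde p\in\cS$.
For $p,q\in\cS$ and any cosine polynomial $\varphi$, the bound $[p,q]_\tau\le C$ gives
\begin{align*}
\int_\cX\varphi\,(q-p)=\int_0^1\E_p\big[\nabla\varphi(x+\tau\nabla\Phi_{p,q}(x))^\top\nabla\Phi_{p,q}(x)\big]{\rm d}\tau\le C|\varphi|_1W_2(p,q).
\end{align*}
Hence $|p-q|_{-1}\le CW_2(p,q)$.
For signs $\omega_k=\pm1$, let
\begin{align*}
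q_\omega=p_*+\frac{\eta}{\sqrt n}\sum_{0<\|k\|\le K}\omega_ke_k .
\end{align*}
Then $|q_\omega-p_*|_s^2\le C\eta^2$.
If $\omega$ and $\omega'$ differ in one sign, the Kullback--Leibler divergence between the laws of the samples is at most $n\int(q_\omega-q_{\omega'})^2/q_{\omega'}\le C\eta^2$.
Choose $\eta>0$ with $C\eta^2\le\min(\delta^2,1/2)$, so that $q_\omega\in\cS$, and draw $\omega$ uniformly.
By Pinsker's inequality, the sign of the $k$th coefficient of $\tilde p-p_*$ differs from $\omega_k$ with probability at least $1/4$.
Therefore
\begin{align*}
\E\big[|\tilde p-q_\omega|_{-1}^2\big]\ge\frac{\eta^2}{4n}\sum_{0<\|k\|\le K}\|\pi k\|^{-2}\ge c\eta^2r_n^2 ,
\end{align*}
which proves the claim.
\end{proof}

The estimator does not depend on $\varepsilon$.
Moreover, no consistent estimator can have a smaller coefficient of $\varepsilon$ in \eqref{rate}: as in the proof of Lemma~\ref{lem:bound}, noise of size $W_2(p,q)+o(1)$ turns a sample from $p$ into a sample from $q$.

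Our results leave two questions open.
We do not know whether displacement convexity remains sufficient in Theorem~\ref{th:main} for densities whose supports vary.
Also, our existence proof is not constructive, and an efficient algorithm for \eqref{VI} in infinite-dimensional models remains to be found.

\appendix
\section{Proofs of Lemmas~\ref{lem:compact} and~\ref{lem:lsc}}
\begin{proof}[Proof of Lemma~\ref{lem:compact}]
Let $p_k\in\cM$ have second moments at most $M^2$.
After passing to a subsequence, $p_k\to R$ weakly.
Let $\alpha$ be the distance from $R$ to $\cM$.
For $q\in\cM$, let $T_k$ and $T$ be the optimal maps from $q$ to $p_k$ and to $R$.
Since $[q,p_k]_\tau\in\cM$,
\begin{align*}
\alpha^2\le\|(1-\tau)({\rm id}-T)+\tau(T_k-T)\|_{L^2(q)}^2 .
\end{align*}
The cross term tends to zero by \eqref{stab}, and $\|T_k-T\|_{L^2(q)}\le2M$.
Thus $\alpha^2\le(1-\tau)^2W_2(q,R)^2+4\tau^2M^2$.
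Taking the infimum over $q$ gives $(2-\tau)\alpha^2\le4\tau M^2$ for $0<\tau\le1$.
Hence $\alpha=0$ and $R\in\cM$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lsc}]
Pass to a subsequence along which the lower limit is a limit.
Fix $x_0\in\cX$.
Let $\psi_k$ be the convex function on $\cX$ with $\psi_k(x_0)=0$ whose gradient pushes $p_k$ to $q$.

We claim that the subgradients of the $\psi_k$ are bounded on compact subsets of $\cX$, uniformly in $k$.
Otherwise, along a subsequence, there are $x_k\to x_*\in\cX$ and $y_k\in\partial\psi_k(x_k)$ with $\|y_k\|\to\infty$ and $y_k/\|y_k\|\to e$.
Let $O$ be the open ball with center $x_*+2re$ and radius $r$, where $r>0$ is so small that $O\subset\cX$.
For large $k$ and almost every $x\in O$, we have $\|x-x_k\|\le4r$, and monotonicity of the subgradient gives
\begin{align*}
\nabla\psi_k(x)^\top(x-x_k)\ge y_k^\top(x-x_k)\ge\frac r2\|y_k\| .
\end{align*}
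Hence $p_k(O)\le q(\{y:\|y\|\ge\|y_k\|/8\})\to0$.
This contradicts $\liminf_kp_k(O)\ge p(O)>0$, and the claim follows.

Along a further subsequence, $\psi_k$ thus converges locally uniformly to a convex function $\psi$ on $\cX$.
If $\psi$ is differentiable at $x$, $x_k\to x$ and $y_k\in\partial\psi_k(x_k)$, then $y_k\to\nabla\psi(x)$.
By the extended continuous mapping theorem \cite[Theorem 18.11]{vdV}, $\nabla\psi$ pushes $p$ to $q$.
So $\psi$ can be used in \eqref{Phi}.

We have $\psi_k\to\psi$ and $\liminf_k\psi_k^*\ge\psi^*$ pointwise.
Also, $\psi_k(x)\ge-M\|x-x_0\|$ for some $M$ independent of $k$, and $\psi_k^*(y)\ge x_0^\top y$.
By Fatou's lemma,
\begin{align*}
\E_P[\psi]\le\liminf_k\E_P[\psi_k],\qquad\E_q[\psi^*]\le\liminf_k\E_q[\psi_k^*].
\end{align*}
Together with $W_2(p,q)\le\liminf_kW_2(p_k,q)$ and \eqref{Phi}, this proves the lemma.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AMe} A. Adve and A. R. M\'esz\'aros. On nonexpansiveness of metric projection operators on Wasserstein spaces. arXiv:2009.01370, 2020.
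\bibitem{AC} M. Agueh and G. Carlier. Barycenters in the Wasserstein space. \emph{SIAM J. Math. Anal.} 43, 2011.
\bibitem{AMa} S. Amari and T. Matsuda. Information geometry of Wasserstein statistics on shapes and affine deformations. arXiv:2307.12508, 2023.
\bibitem{Ay} N. Ay. Information geometry of the Otto metric. \emph{Information Geometry}, 2024.
\bibitem{BM} B. Beauzamy and B. Maurey. Points minimaux et ensembles optimaux dans les espaces de Banach. \emph{J. Funct. Anal.} 24, 1977.
\bibitem{Bruck} R. E. Bruck. Nonexpansive projections on subsets of Banach spaces. \emph{Pacific J. Math.} 47, 1973.
\bibitem{CS} J. A. Carrillo and D. Slep\v{c}ev. Example of a displacement convex functional of first order. \emph{Calc. Var. Partial Differential Equations} 36, 2009.
\bibitem{CD} P. Chao and E. Dobriban. Minimax statistical estimation under Wasserstein contamination. arXiv:2308.01853, 2023.
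\bibitem{Contr} \emph{Contractivity of Wasserstein proximal operators under convexity along generalized geodesics}. arXiv:2612.21134, 2026.
\bibitem{DFN} S. Di Marino, S. Farinelli and E. Naldi. On the stability of proximal operators in Wasserstein spaces under different notions of convexity. arXiv:2607.08209, 2026.
\bibitem{Divol} V. Divol. Measure estimation on manifolds: an optimal transport approach. \emph{Probab. Theory Related Fields} 183, 2022.
\bibitem{EM} D. G. Ebin and J. Marsden. Groups of diffeomorphisms and the motion of an incompressible fluid. \emph{Ann. of Math.} 92, 1970.
\bibitem{GJS} N. Garc\'ia Trillos, A. Q. Jaffe and B. Sen. Wasserstein-Cram\'er-Rao theory of unbiased estimation. arXiv:2511.07414, 2025.
\bibitem{Gelbrich} M. Gelbrich. On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. \emph{Math. Nachr.} 147, 1990.
\bibitem{IKT} H. Inci, T. Kappeler and P. Topalov. On the regularity of the composition of diffeomorphisms. \emph{Mem. Amer. Math. Soc.} 226, 2013.
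\bibitem{JYGS} A. Q. Jaffe, C. Yang, N. Garc\'ia Trillos and B. Sen. Optimal tradeoffs between variance and sensitivity, via Hellinger--Kantorovich geometry. arXiv:2610.35858, 2026.
\bibitem{KKM} B. Knaster, C. Kuratowski and S. Mazurkiewicz. Ein Beweis des Fixpunktsatzes f\"ur $n$-dimensionale Simplexe. \emph{Fund. Math.} 14, 1929.
\bibitem{LS} U. Lang and V. Schroeder. Kirszbraun's theorem and metric spaces of bounded curvature. \emph{Geom. Funct. Anal.} 7, 1997.
\bibitem{LZ} W. Li and J. Zhao. Wasserstein information matrix. \emph{Information Geometry} 6, 2023.
\bibitem{MW} T. Matsuda and T.-K. L. Wong. Shape-constrained density estimation with Wasserstein projection. arXiv:2603.08939, 2026.
\bibitem{NS} E. Naldi and G. Savar\'e. Weak topology and Opial property in Wasserstein spaces, with applications to gradient flows and proximal point algorithms of geodesically convex functionals. arXiv:2104.06121, 2021.
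\bibitem{NWB} J. Niles-Weed and Q. Berthet. Minimax estimation of smooth densities in Wasserstein distance. \emph{Ann. Statist.} 50, 2022.
\bibitem{NM} H. Nishimori and T. Matsuda. On the attainment of the Wasserstein--Cramer--Rao lower bound. arXiv:2506.12732, 2025.
\bibitem{vdV} A. W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem{V03} C. Villani. \emph{Topics in Optimal Transportation}. American Mathematical Society, 2003.
\bibitem{V09} C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\bibitem{ZP} Y. Zemel and V. M. Panaretos. Fr\'echet means and Procrustes analysis in Wasserstein space. \emph{Bernoulli} 25, 2019.
\end{thebibliography}

\end{document}
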